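\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[american]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Elementary Proof of Asymptotic Normality for the Cumulative Conditional Expectation Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorem of Fern\'andez and Gonz\'alez-L\'opez for the Bernstein estimator of $\E[V\vert U\le u]$. The estimator is reduced to a sum of independent variables by conditioning once on each coordinate of the sample. No limit theorem for empirical, quantile or copula processes is used. The hypotheses, the limiting process and its mean are the original ones, and the convergence holds in the functional sense. The variance formula in the original statement is incorrect, and we obtain the correct one.
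\end{abstract}

\section{Introduction}

The subject of this note is Theorem 4 of \cite{FG}, which gives the Gaussian limit of a rank-based estimator of $\E[V\vert U\le u]$. In \cite{FG} that result rests on the weak convergence of the two-parameter Bernstein copula process. Here it is proved directly. The key step is that a weighted sum of rank errors can be replaced by a sum of increments of the copula, in which the ranks contribute only a deterministic quantity. The probabilistic tools are the ordinary central limit theorem, Doob's inequality and the usual tightness criterion for continuous functions. Sections \ref{sec:cce} and \ref{sec:bern} fix the notation and record some calculus. Section \ref{sec:est} contains the theorem, its proof, and an example showing that the variance formula of \cite{FG} has to be corrected.

\section{Cumulative conditional expectation}\label{sec:cce}

Throughout, the distribution function of $(U,V)$ is a copula $C$ whose third order partial derivatives are bounded on $(0,1)^2$. Its derivatives of order at most two are therefore Lipschitz and extend to $[0,1]^2$. As in \cite{FG}, superscripts indicate partial derivatives, so that $C^{(1)}=\partial C/\partial u$, $C^{(2,2)}=\partial^2C/\partial v^2$, and so on.

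\begin{definition}
The cumulative conditional expectation function is $R_C(u)=\E[V\vert U\le u]$, $0<u<1$. For $0\le u\le1$ we set $M(u)=\E[V I(U\le u)]$, so that $M(u)=uR_C(u)$ on $(0,1)$.
\end{definition}

\noindent Writing $V=1-\int_0^1I(V\le v)dv$, and then integrating by parts, we get
\begin{equation}\label{eq:M}
M(u)=u-\int_0^1C(u,v)dv=\int_0^1vC^{(2)}(u,v)dv.
\end{equation}
Let $r=M'$. Then $r(u)=1-\int_0^1C^{(1)}(u,v)dv$ and $r'(u)=-\int_0^1C^{(1,1)}(u,v)dv$ are both Lipschitz. The identities $M(u)=\int_0^ur(t)dt$ and $C(u,v)=\int_0^vC^{(2)}(u,t)dt$ say that
\begin{equation}\label{eq:cond}
\E[V\vert U]=r(U),\qquad \E[I(U\le u)\vert V]=C^{(2)}(u,V).
\end{equation}

\section{Bernstein polynomials}\label{sec:bern}

Only polynomials in one variable are needed.

\begin{definition}
Let $P_{k,m}(u)=\binom mk u^k(1-u)^{m-k}$. For a bounded function $f$ on $[0,1]$, set
$$B_mf(u)=\sum_{k=0}^mf\Big(\frac km\Big)P_{k,m}(u),\qquad \omega(f,\delta)=\sup_{|s-t|\le\delta}|f(s)-f(t)|.$$
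\end{definition}

\noindent Thus $B_mf(u)=\E f(T)$, where $mT$ is binomial with parameters $m$ and $u$. Cutting the segment from $u$ to $t$ into pieces of length at most $\delta$ gives
\begin{equation}\label{eq:chain}
|f(t)-f(u)|\le\big(1+|t-u|/\delta\big)\,\omega(f,\delta).
\end{equation}
Since $\E|T-u|\le m^{-1/2}$, it follows that
\begin{equation}\label{eq:pop}
\sup_u|B_mf(u)-f(u)|\le\Big(1+\frac1{\delta\sqrt m}\Big)\omega(f,\delta).
\end{equation}
A sum of $k$ independent centered variables bounded by $1$ has fourth moment at most $k+3k(k-1)\le3k^2$. Hence $\E|T-u|^3=O(m^{-3/2})$, and Taylor's formula gives, uniformly in $u$,
\begin{equation}\label{eq:vor}
B_mM(u)-M(u)=\frac{u(1-u)}{2m}\,r'(u)+O(m^{-3/2}).
\end{equation}
Estimates (\ref{eq:pop}) and (\ref{eq:vor}) are classical, going back to Popoviciu and Voronovskaya respectively.

\section{Estimation}\label{sec:est}

Let $(U_j,V_j)$, $1\le j\le n$, be independent copies of $(U,V)$. Write $\hat U_j$ and $\hat V_j$ for the ranks of $U_j$ and $V_j$ divided by $n$. Ties have probability zero, so each of these two lists is a permutation of $1/n,\dots,n/n$. The empirical copula is $C_n(u,v)=n^{-1}\sum_jI(\hat U_j\le u,\hat V_j\le v)$.

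\begin{definition}
The estimator of $R_C$ introduced in \cite{FG} is
$$\hat R_{B_mC_n}(u)=1-\frac1{(m+1)u}\sum_{k=0}^m\sum_{l=0}^mC_n\Big(\frac km,\frac lm\Big)P_{k,m}(u),\qquad 0<u<1.$$
\end{definition}

\noindent To describe its limit, put
\begin{align*}
b(u,v)&=\tfrac12\big(u(1-u)C^{(1,1)}(u,v)+v(1-v)C^{(2,2)}(u,v)\big),\\
h(u,v)&=I(U\le u,V\le v)-C(u,v)\\
&\qquad-C^{(1)}(u,v)\big(I(U\le u)-u\big)-C^{(2)}(u,v)\big(I(V\le v)-v\big).
\end{align*}
Given $d\ge0$, let $\mathcal G_C$ be the Gaussian process with mean $d\,b(u,v)$ and covariance $\E[h(u,v)h(u',v')]$.

The derivation in \cite{FG} quotes from \cite{JSV} the weak convergence of the Bernstein copula process to $\mathcal G_C$. The shortest route to that convergence known to us combines a bias expansion with Proposition 3.1 of \cite{SST}. That proposition takes as its input the weak convergence of the empirical copula process \cite{FRW,Segers}, which in turn requires the functional limit theorem for the bivariate empirical process and an inversion of the empirical margins. The proof below uses none of these results.

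It does borrow some ideas. Removing the smoothing by equicontinuity is the device of \cite{SST}. Conditioning on one coordinate, to obtain partial sums of independent terms, is the method of \cite{Bha} for induced order statistics. The block estimate in Step 2 is standard for random walks; see \cite{Bil}. Taylor expansion in the rank errors belongs to the Chernoff--Savage method; see \cite{RSZ} for bivariate rank statistics. What shortens the argument here is the combination of a second conditioning with this expansion, in (\ref{eq:key}).

\begin{theorem}\label{teo:main}
Suppose that the third order partial derivatives of the copula $C$ are bounded on $(0,1)^2$, and that $m=m(n)$ satisfies $\sqrt n/m\to d\in[0,\infty)$. Then, jointly for any finite set of points $u\in(0,1)$,
\begin{equation}\label{eq:main}
\sqrt n\big(\hat R_{B_mC_n}(u)-R_C(u)\big)\leadsto-\frac1u\int_0^1\mathcal G_C(u,v)dv.
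\end{equation}
After both sides are multiplied by $u$, the weak convergence holds in $l^\infty((0,1))$. In particular, (\ref{eq:main}) holds in $l^\infty([u_0,1))$ for every $u_0\in(0,1)$. The limit in (\ref{eq:main}) is a Gaussian process with mean and variance
\begin{align*}
\mu(u)&=d\Big(\frac12-R_C(u)\Big)+\frac{d(u-1)}2\int_0^1C^{(1,1)}(u,v)dv,\\
\sigma^2(u)&=\frac1{u^2}\int_0^1\Big[\big(v-r(u)\big)^2C^{(2)}(u,v)+2C(u,v)^2\Big]dv\\
&\qquad-1+r(u)-\big(1+r(u)-2R_C(u)\big)^2.
\end{align*}
\end{theorem}

\noindent{\it Proof.} Let $Z_n(u)=\sqrt n\,u\big(\hat R_{B_mC_n}(u)-R_C(u)\big)$. It extends continuously to $[0,1]$, with $Z_n(0)=0$. We shall show that $(Z_n)$ is tight and that, for each $u\in(0,1)$,
\begin{equation}\label{eq:lin}
Z_n(u)=\frac1{\sqrt n}\sum_{j=1}^n\xi_u(U_j,V_j)+u\mu(u)+o_P(1),
\end{equation}
where
$$\xi_u=\xi_u(U,V)=\big(V-r(u)\big)I(U\le u)-C(u,V)+u\big(1+r(u)\big)-2M(u).$$
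This variable is bounded, and it is centered by (\ref{eq:M}).

\medskip
\noindent{\it Step 1. The estimator is a smoothed partial sum.} Put
$$W_j=\frac{\lceil m\hat V_j\rceil}{m+1},\qquad S_n(t)=\frac1{\sqrt n}\sum_{j:\,\hat U_j\le t}\big(W_j-r(\hat U_j)\big).$$
Since $r$ is Lipschitz, we have, uniformly in $t\in[0,1]$,
\begin{equation}\label{eq:riem}
\sum_{j:\,\hat U_j\le t}r(\hat U_j)=\sum_{1\le i\le nt}r(i/n)=nM(t)+O(1).
\end{equation}
The proportion of indices $l\in\{0,\dots,m\}$ with $\hat V_j\le l/m$ is $1-W_j$. Therefore
$$t-\frac1{m+1}\sum_{l=0}^mC_n\Big(t,\frac lm\Big)=t-\frac{\lfloor nt\rfloor}n+\frac1n\sum_{j:\,\hat U_j\le t}W_j=M(t)+\frac{S_n(t)}{\sqrt n}+O\Big(\frac1n\Big).$$
Applying $B_m$ to the left side gives $u\hat R_{B_mC_n}(u)$. By (\ref{eq:vor}), uniformly in $u$,
\begin{equation}\label{eq:Z}
Z_n(u)=B_mS_n(u)+\frac d2u(1-u)r'(u)+o(1).
\end{equation}

\medskip
\noindent{\it Step 2. Conditioning on the first coordinate.} Given $U_j$, the variable $n\hat U_j-1$ is binomial with parameters $n-1$ and $U_j$. Hence
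$$\E[(n\hat U_j-nU_j)^2\vert U_j]=(n-1)U_j(1-U_j)+(1-U_j)^2\le n.$$
The same holds for $\hat V_j$, and $|W_j-\hat V_j|\le1/(m+1)$. Thus
\begin{equation}\label{eq:rank}
\E\sum_j(\hat U_j-U_j)^2\le1,\qquad \E\sum_j(W_j-V_j)^2\le2+\frac{2n}{m^2}=O(1).
\end{equation}
Write $S_n=X_n+Y_n$ by splitting the $j$th summand into $V_j-r(U_j)$ and $e_j=W_j-V_j+r(U_j)-r(\hat U_j)$. By (\ref{eq:rank}), $\E\sum_je_j^2=O(1)$. Let $1/n\le\delta\le1$. An interval of length $\delta$ contains at most $2n\delta$ of the $\hat U_j$, so the Cauchy--Schwarz inequality gives $\omega(Y_n,\delta)^2\le2\delta\sum_je_j^2$.

Given $U_1,\dots,U_n$, the order of summation is fixed, and the variables $V_j-r(U_j)$ are independent, centered and bounded by $1$. Doob's inequality bounds the fourth moment of the largest absolute partial sum of $k$ such variables by $(4/3)^4\,3k^2$. So the oscillation of $X_n$ on a fixed interval of length $\delta$ has fourth moment $O(\delta^2)$. Cover $[0,1]$ by $\lceil1/\delta\rceil$ consecutive closed intervals of this length. Then $\omega(X_n,\delta)$ is at most twice the largest of the oscillations, whence $\E[\omega(X_n,\delta)^4]=O(\delta)$. Altogether, for a constant $K$ independent of $n$ and $\delta$,
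\begin{equation}\label{eq:mod}
\E\,\omega(S_n,\delta)\le K\delta^{1/4},\qquad 1/n\le\delta\le1.
\end{equation}

For $\delta=n^{-1/4}$ the factor $1/(\delta\sqrt m)$ in (\ref{eq:pop}) is bounded. Hence (\ref{eq:Z}) becomes
\begin{equation}\label{eq:Z2}
Z_n(u)=S_n(u)+\frac d2u(1-u)r'(u)+o_P(1),\quad\text{uniformly in }u.
\end{equation}
By (\ref{eq:mod}) and (\ref{eq:Z2}), $\lim_{\delta\to0}\limsup_n\mathbb P(\omega(Z_n,\delta)>\varepsilon)=0$ for every $\varepsilon>0$. Together with $Z_n(0)=0$, this is the criterion for tightness in the space of continuous functions on $[0,1]$ (\cite{Bil}, Theorem 7.3).

\medskip
\noindent{\it Step 3. Conditioning on the second coordinate.} Fix $u$, and let $I_j=I(U_j\le u)$ and $u_n=n^{-1}\sum_jI_j=u+O_P(n^{-1/2})$. By (\ref{eq:chain}) and (\ref{eq:mod}) with $\delta=n^{-1/4}$, we may replace $S_n(u)$ by $S_n(u_n)$ in (\ref{eq:Z2}). As $\hat U_j\le u_n$ exactly when $I_j=1$,
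\begin{equation}\label{eq:three}
\sqrt n\,S_n(u_n)=\sum_jI_jV_j-\sum_jI_jr(\hat U_j)+\sum_jI_j(W_j-V_j).
\end{equation}
By (\ref{eq:riem}) and Taylor's formula, the second sum is
\begin{equation}\label{eq:second}
nM(u_n)+O(1)=nM(u)+r(u)\sum_j(I_j-u)+O_P(1).
\end{equation}
For the third sum we claim that
\begin{equation}\label{eq:key}
\begin{split}
\sum_jI_j(W_j-V_j)&=\sum_jC^{(2)}(u,V_j)(W_j-V_j)+O_P(1)\\
&=\sum_jC(u,W_j)-\sum_jC(u,V_j)+O_P(1).
\end{split}
\end{equation}
Indeed, given $V_1,\dots,V_n$, the weights $W_j-V_j$ are fixed and, by (\ref{eq:cond}), the $I_j$ are independent with means $C^{(2)}(u,V_j)$. So the error in the first line has second moment at most $\E\sum_j(W_j-V_j)^2$. The second line is Taylor's formula, with remainder at most a constant times $\sum_j(W_j-V_j)^2$. Both errors are $O_P(1)$ by (\ref{eq:rank}).

Now $\sum_jC(u,W_j)$ does not depend on the sample. It equals $\sum_{i=1}^ng(i/n)$ for the nondecreasing function $g(v)=C\big(u,\lceil mv\rceil/(m+1)\big)$, so it is within $1$ of $n\int_0^1g(v)dv$. The trapezoidal rule with step $1/(m+1)$ and (\ref{eq:M}) give
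$$m\int_0^1g(v)dv=\sum_{l=1}^mC\Big(u,\frac l{m+1}\Big)=(m+1)\big(u-M(u)\big)-\frac u2+O\Big(\frac1m\Big).$$
Since $n/m^2$ is bounded,
\begin{equation}\label{eq:det}
\sum_jC(u,W_j)=n\big(u-M(u)\big)+\frac nm\Big(\frac u2-M(u)\Big)+O(1).
\end{equation}
Substituting (\ref{eq:second}), (\ref{eq:key}) and (\ref{eq:det}) in (\ref{eq:three}) yields
$$\sqrt n\,S_n(u_n)=\sum_j\xi_u(U_j,V_j)+\frac nm\Big(\frac u2-M(u)\Big)+O_P(1).$$
With (\ref{eq:Z2}), this proves (\ref{eq:lin}). By the multivariate central limit theorem and tightness, $Z_n$ converges weakly, for the uniform norm, to a continuous Gaussian process with mean $u\mu(u)$ and covariance $\E[\xi_u\xi_{u'}]$.

\medskip
\noindent{\it Step 4. The form of the limit.} The mean and covariance of $\mathcal G_C$ are bounded and continuous. Hence $-\int_0^1\mathcal G_C(u,v)dv$ is a Gaussian process, whose mean and covariance are found by integration. By (\ref{eq:M}),
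\begin{align*}
-\int_0^1h(u,v)dv&=-(1-V)I(U\le u)+\big(u-M(u)\big)\\
&\quad+\big(1-r(u)\big)\big(I(U\le u)-u\big)+\big(u-C(u,V)-M(u)\big)=\xi_u.
\end{align*}
Integration by parts gives $\int_0^1v(1-v)C^{(2,2)}(u,v)dv=2M(u)-u$, and so $-d\int_0^1b(u,v)dv=u\mu(u)$. Thus $-\int_0^1\mathcal G_C(u,v)dv$ has the law of the limit of $Z_n$.

Finally, let $\eta=(V-r(u))I(U\le u)-C(u,V)$, so that $\xi_u=\eta-\E\eta$ and $\E\eta=-u(1+r(u)-2R_C(u))$. Abbreviate $r=r(u)$, $C=C(u,v)$ and $C^{(2)}=C^{(2)}(u,v)$. By (\ref{eq:cond}) and an integration by parts in the middle term,
\begin{align*}
\E[\eta^2]&=\int_0^1\big[(v-r)^2C^{(2)}-2(v-r)\,C\,C^{(2)}+C^2\big]dv\\
&=\int_0^1\big[(v-r)^2C^{(2)}+2C^2\big]dv-(1-r)u^2.
\end{align*}
Subtracting $(\E\eta)^2$ and dividing by $u^2$ gives $\sigma^2(u)$. $\hfill\blacksquare$

\begin{Remark}
The proof also gives the covariance of the limit in (\ref{eq:main}) at $u$ and $u'$, namely $\E[\xi_u\xi_{u'}]/(uu')$.
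\end{Remark}

\begin{example}
Let $C(u,v)=uv$. Then $r=R_C=1/2$ and $\xi_u=(V-\frac12)(I(U\le u)-u)$, so
$$\sigma^2(u)=\frac{1-u}{12u}.$$
The variance formula displayed in Theorem 4 of \cite{FG}, in which now $\mathcal H_1(u,u)=1/4$ and $C^{(2)}(u,v)=u$, gives $(1-u)/(4u)$ instead. That formula is therefore not the variance of the limit stated in the same theorem. The covariance formula in Remark 2 of \cite{FG}, evaluated for this copula at $u'=u$, agrees with $(1-u)/(12u)$.

This variance is unbounded as $u\to0$, so the limit in (\ref{eq:main}) does not have bounded paths on $(0,1)$. Hence the factor $u$ cannot be omitted from the $l^\infty((0,1))$ assertion of Theorem \ref{teo:main}.
\end{example}

\end{document}
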